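# Optimal Correction Bounds for Approximate Maximal Margin Classification in Every Dimension and Every Norm p ≥ 2, with or without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many corrections an on-line algorithm needs in order to maintain a fraction $1-\alpha$ of an unknown maximal $p$-norm margin $\gamma$ in $\mathbb R^n$. For $2\le p\le\infty$, $n\ge3$, $\alpha\le1/2$ and $\gamma\le1/16$, the answer is
$$N(\gamma)=\int_\gamma^2\frac{\min\{\alpha p,\ \ln(1+n\alpha^2s^2)\}}{\alpha^3s^3}\,ds .$$
This is never larger in order than the bound $(p-1)/(\alpha^2\gamma^2)$ of Gentile's ALMA$_p$, and it can be arbitrarily smaller. The upper bound is attained by a deterministic algorithm, while the lower bound also covers randomized ones. With the same tuning, our algorithm makes at most $(1+\eta)D/\gamma+O_\eta(N(\gamma))$ corrections on an arbitrary sequence. Here $\eta>0$ is fixed in advance and $D$ is the hinge loss of any hyperplane at any margin $\gamma$.

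**Keywords:** On-line Learning, Large Margin, Cutting Planes, Hinge Loss, Lower Bounds

## 1. Introduction

Large margin methods look for a hyperplane that keeps the training examples as far away as possible. The Euclidean distance leads to Support Vector Machines, while a $p$-norm with large $p$ favors sparse hyperplanes. An incremental method inspects one example at a time and corrects its hyperplane when the margin on that example is too small. Its cost is naturally measured by the number of corrections.

Gentile (2001, Theorem 3) proved two bounds for such a method, ALMA$_p$, with $2\le p<\infty$. On data of unknown maximal margin $\gamma$, one tuning reaches margin $(1-\alpha)\gamma$ within
$$O\!\left(\frac{p-1}{\alpha^2\gamma^2}\right)\tag{1}$$
corrections. Other tunings give a hinge loss bound on arbitrary data, but give up the approximation guarantee. Gentile asked whether the analysis leading to (1) is optimal.

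Bounds of the same order hold for aggressive ROMMA when $p=2$ (Li and Long, 2002) and for PUMMA, which allows a bias term (Ishibashi et al., 2008). Ho-Nguyen et al. (2025) obtain translation-invariant bounds for a wide class of norms. Faster rates are known when each step may examine the whole training set (Gärtner and Jaggi, 2009; Wang et al., 2023), which is a different model. In low dimension one can use cutting planes (Maass and Turán, 1994; Gilad-Bachrach et al., 2004). Restarting the center of gravity method for each candidate margin gives $O(\frac n\alpha\ln\frac2\gamma\ln\frac2{\alpha\gamma})$ corrections.

Our first contribution is an algorithm that replaces both this bound and (1) by $O(N(\gamma))$, and that satisfies a hinge loss bound at the same time. Some special cases are as follows.

| Range | Order of $N(\gamma)$ |
|---|---|
| $n\le\min\{p/\alpha,\ 1/\alpha^2\}$ | $\frac n\alpha\ln\frac2\gamma$ |
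| $p\le1/\alpha$ and $n\ge p/\alpha$ | $\frac n\alpha\ln\big(1+\frac{p}{n\alpha\gamma^2}\big)$ |
| $p=\infty$ and $n\ge(\alpha\gamma)^{-2}$ | $\ln(1+n\alpha^2\gamma^2)/(\alpha^3\gamma^2)$ |
| $n\ge(e^{\alpha p}-1)/(\alpha\gamma)^2$ | $p/(\alpha^2\gamma^2)$ |

For comparison with the third row, ALMA$_p$ approximates the $\infty$-norm margin when $p$ is of order $(\ln n)/\alpha$, and its bound then has $\ln n$ in the numerator.

Our second contribution is a matching lower bound. It answers Gentile's question in every dimension $n\ge3$. In particular, (1) is optimal in the last row of the table, and the third power of $1/\alpha$ is unavoidable for the $\infty$-norm.

The main new tool is a cutting plane center defined by maximizing a sum of entropies over many scales. It draws on Maurey's sampling argument (Pisier, 1981), on chaining in on-line learning (Gaillard and Gerchinovitz, 2015), and on multilevel entropic regularization (Asadi and Abbe, 2020). Related problems have been treated through the sequential fat-shattering dimension, up to logarithmic factors, by Daskalakis and Golowich (2022) and Bullins et al. (2026). Here the logarithm is part of what must be determined. Our results concern the number of corrections; a single correction is much more expensive to compute than in ALMA$_p$.

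Section 2 fixes the model. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 lists open problems.

## 2. Preliminaries and notation

Let $2\le p\le\infty$, $1/p+1/q=1$ and $\alpha\in(0,1]$. We represent an example $(x_t,y_t)$, with $x_t\in\mathbb R^n\setminus\{0\}$ and $y_t=\pm1$, by $z_t=y_tx_t/\|x_t\|_p$. Put $\mathcal W_R=\{v:\|v\|_q\le R\}$ and $\mathcal W=\mathcal W_1$. The maximal margin of the first $t$ examples is
$$\gamma_t^*=\max_{w\in\mathcal W}\min_{t'\le t}w\cdot z_{t'}\in[0,1],$$
and $\gamma^*$ is that of the whole sequence. The hinge loss, or deviation, is $D_\gamma(u;z)=(\gamma-u\cdot z)_+$.

Before trial $t$ an algorithm holds a vector $w_t\in\mathcal W$. After seeing $z_t$ it may declare a *correction*, and only then may it change its state. We call the algorithm *$\alpha$-faithful* if every trial with
$$w_t\cdot z_t\le(1-\alpha)\gamma_t^*\tag{2}$$
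is a correction. In particular, every mistake ($w_t\cdot z_t\le0$) is a correction. Since a sequence may end at any trial, faithfulness is equivalent to correcting, on every sequence, all trials with margin at most $(1-\alpha)\gamma^*$. This is the guarantee in the first part of Gentile's theorem. If a faithful algorithm completes a pass over a training set without a correction, its hyperplane has margin above $(1-\alpha)\gamma^*$.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. In Section 3 the constant may depend on the parameter $\eta$ and on nothing else. Elsewhere it is absolute. Define
$$g(s)=\frac{\min\{\alpha p,\ln(1+n\alpha^2s^2)\}}{\alpha^2s^2},\qquad \kappa=\min\{\alpha p,1\},\qquad \gamma_0=\sqrt{\frac{\kappa}{n\alpha^2}}\ \ge\frac1{\sqrt n},$$
so that $N(\gamma)=\frac1\alpha\int_\gamma^2g(s)\frac{ds}s$. Clearly $N(\gamma)\le p/(2\alpha^2\gamma^2)$.

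**Lemma 1.**

*(a) The function $g$ is nonincreasing, $s^2g(s)$ is nondecreasing, $g\le n$, and $g(s)\ge n\ln2$ for $s\le\gamma_0$.*

*(b) If $s\ge\gamma_0$, then $\int_s^\infty g(x)\frac{dx}x\le3g(s)$.*

*(c) If $\gamma\le1\le\lambda$, then $N(\gamma)\ge g(\gamma)/(3\alpha)\ge1/5$ and $N(\gamma/\lambda)\le3\lambda^2N(\gamma)$.*

**Proof.** Part (a) follows because $\ln(1+x)/x$ decreases and lies in $[\ln2,1]$ for $0<x\le1$.

For (b), let $G(s)=\alpha^2s^2g(s)$. If $x\ge s\ge\gamma_0$, then $G(s)\ge\kappa\ln2$ and
$$G(x)\le G(s)+\min\{\alpha p,2\ln(x/s)\}\le G(s)+\kappa x/s\le3G(s)x/s.$$
Thus $g(x)\le3g(s)s/x$, and we integrate.

For (c), integrate $g(x)\ge g(\gamma)\gamma^2/x^2$ over $[\gamma,2\gamma]$ and the reverse inequality over $[\gamma/\lambda,\gamma]$, in both cases against $dx/x$. Also use $g(\gamma)\ge g(1)\ge\ln2$. ∎

It follows that, for $\gamma\le1$,
$$N(\gamma)\asymp\begin{cases}g(\gamma)/\alpha,&\gamma\ge\gamma_0,\\[2pt] \dfrac n\alpha\ln\dfrac{2\min\{\gamma_0,1\}}{\gamma},&\gamma<\gamma_0.\end{cases}\tag{3}$$

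We use three standard facts.

- **(F1)** For $p<\infty$, the function $\frac12\|\cdot\|_q^2$ is $\frac1{p-1}$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Consequently, on vectors with $\|z_k\|_p\le1$, on-line mirror descent plays points $v_k\in\mathcal W_R$ with $\sum_{k\le m}(u-v_k)\cdot z_k\lesssim R\sqrt{pm}$ for all $m$ and all $u\in\mathcal W_R$ (Shalev-Shwartz, 2012, Chap. 2).
- **(F2)** If $V$ has a log-concave density and $U$ is a nonconstant affine function of $V$, then $x\mapsto\Pr(U\ge x)$ is log-concave and $\Pr(U\ge\mathbb EU)\ge1/e$ (Lovász and Vempala, 2007, Sect. 5).
- **(F3)** For every distribution on $\{\pm1\}^r$ and every $\epsilon\in(0,1)$, there is a multiset of $O(r/\epsilon^2)$ points of $\{\pm1\}^r$ in which the frequency of each halfspace is within $\epsilon$ of its probability (Talagrand, 1994; Anthony and Bartlett, 1999, Chap. 4).

## 3. The approximate large margin algorithm CENTER$_p$

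Fix $\eta\in(0,1]$ and put $\tau=\eta/120$.

### 3.1 Three ways of choosing a weight vector

We first show that a weight vector can be replaced by a random vector with few possible values.

**Lemma 2.** *For every $R>0$ and integer $\nu\ge1$ there is a finite set $\mathcal Y_\nu\subset\mathbb R^n$, with $\ln|\mathcal Y_\nu|\lesssim\nu\ln(e+n/\nu)$, having the following property. To each $v\in\mathcal W_R$ one can associate a random $Y\in\mathcal Y_\nu$, whose law is continuous in $v$, such that*
$$\mathbb E\,(z\cdot(Y-v))^2\le3R^2/\nu\qquad\text{whenever }\|z\|_p\le1.$$

We call $Y$ a *$\nu$-sketch* of $v$.

**Proof.** By scaling, assume $R=1$. Define probabilities $\pi_i=\frac12|v_i|^q+(1-\frac12\|v\|_q^q)/n$. Let $X$ be the average of $\nu$ independent vectors, each equal to $(v_i/\pi_i)e_i$ with probability $\pi_i$. Then $\mathbb EX=v$. Since $(2-q)/q+2/p=1$, Hölder's inequality gives
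$$\nu\operatorname{Var}(z\cdot X)\le\sum_i\frac{v_i^2z_i^2}{\pi_i}\le2\sum_{v_i\ne0}|v_i|^{2-q}z_i^2\le2.$$
Also $|v_i|/\pi_i\le2(2\pi_i)^{-1/p}\le2n^{1/p}$, so $\|X\|_1\le2n^{1/p}$.

Obtain $Y$ by rounding the coordinates of $X$, independently and without bias, to adjacent multiples of $\Delta=n^{1/p}/\sqrt{\nu n}$. As $\|z\|_2\le n^{1/2-1/p}$, this adds at most $1/(4\nu)$ to the variance. All the probabilities involved are continuous in $v$.

The integer vector $Y/\Delta$ has at most $\nu$ nonzero entries, and its 1-norm is at most $2\sqrt{\nu n}+\nu\le n+2\nu$. Counting supports, signs and magnitudes gives at most $\binom{n+\nu}{\nu}2^\nu\binom{n+3\nu}{\nu}$ possibilities. ∎

Now consider a game with parameters $R\ge1$ and $\beta\in(0,1]$. In round $k$ a player chooses $v_k\in\mathcal W_{(1+\beta)R}$ and receives a vector $z_k$ with $\|z_k\|_p=1$ and $v_k\cdot z_k\le1-\beta$. Write
$$\ell_k(v)=\frac{(1-v\cdot z_k)_+}{\beta},\qquad L_m=\sum_{k\le m}\ell_k,\qquad K=\frac{R^2}{\beta^2}.$$
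We use three strategies.

*Mirror descent*, available when $p<\infty$, is the strategy of (F1).

*The centroid strategy* takes $v_{m+1}$ to be the mean of the density proportional to $e^{-\tau L_m}$ on $\mathcal W_{(1+\beta)R}$.

*The entropy strategy* uses the scales $a_l=\tau(1+\tau)^l$. Let $\Lambda$ be the largest $l$ with $a_l\le2\sqrt K$, and let $\nu_l=\lceil768K/(\tau a_l)^2\rceil$. Given a finitely supported distribution $Q$ on $\mathcal W_R$, draw $v\sim Q$ and then $l+1$ independent $\nu_l$-sketches of this $v$. Denote their joint law by $\mu_l^Q$. The strategy takes $v_{m+1}$ to be the mean of a minimizer of
$$\Psi_m(Q)=\mathbb E_QL_m-4\sum_{l=0}^\Lambda a_lH(\mu_l^Q),$$
where $H$ is Shannon entropy in nats. A minimizer exists, because we are minimizing a continuous function over the convex hull of the compact finite-dimensional set $\{(L_m(v),\mu_0^{\delta_v},\dots,\mu_\Lambda^{\delta_v}):v\in\mathcal W_R\}$. The sketches serve only to define $\Psi_m$, so the strategy is deterministic.

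**Lemma 3.** *For all $m$ and all $u\in\mathcal W_R$, each strategy guarantees*
$$(1-56\tau)\,m\le L_m(u)+O_\eta(M),$$
*where*

1. *$M=pK$ for mirror descent;*
2. *$M=n\ln\big(\frac e\beta\max\{1,R/\sqrt n\}\big)$ for the centroid strategy;*
3. *$M=K\ln(e+n/K)$ for the entropy strategy.*

**Proof.** 1. We have $(u-v_k)\cdot z_k\ge\beta(1-\ell_k(u))$. By (F1), $m-L_m(u)\le C\sqrt{pKm}\le\tau m+C^2pK/\tau$.

2. Let $Z_m(r)=\int_{\mathcal W_r}e^{-\tau L_m(v)}dv$ and $R'=(1+\beta)R$. Let $V$ have the density defining $v_{m+1}$. Put $U=(1-V\cdot z_{m+1})/\beta$ and $S(x)=\Pr(U\ge x)$. Then $\mathbb EU\ge1$, so $S(0)\ge1/e$ by (F2).

If $S(e^2)\ge e^{-2}$, then $\mathbb E(1-e^{-\tau U_+})\ge e^{-2}(1-e^{-\tau e^2})\ge\tau-4\tau^2$. Otherwise, log-concavity gives $S(x)\le e^{-1-x/e^2}$ for $x\ge e^2$. Hence $\frac12\mathbb EU_+^2=\int_0^\infty xS(x)\,dx\le e^4/2+e^3<55$, and $\mathbb E(1-e^{-\tau U_+})\ge\tau-55\tau^2$. In both cases
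$$Z_{m+1}(R')\le e^{-\tau(1-55\tau)}Z_m(R').\tag{4}$$

Next let $X$ be uniform on $[-a,a]^n$, where $a=\tau\beta n^{-1/q}\min\{R,\sqrt n\}$. Then $u+X\in\mathcal W_{R'}$ and $\mathbb E|z_k\cdot X|\le a\|z_k\|_2\le an^{1/q-1/2}\le\tau\beta$. Thus $\mathbb EL_m(u+X)\le L_m(u)+\tau m$, and Jensen's inequality gives
$$Z_m(R')\ge\big(2\tau\beta n^{-1/q}\min\{R,\sqrt n\}\big)^n\,e^{-\tau L_m(u)-\tau^2m}.\tag{5}$$
This holds regardless of how the $z_k$ were produced. Finally, $\mathcal W_r$ lies in the 1-norm ball of radius $rn^{1/p}$, so
$$Z_0(r)\le(2e\,r\,n^{-1/q})^n.\tag{6}$$
Combining (4), (5) and (6) proves the claim.

3. We show that $\min\Psi_{m+1}\ge\min\Psi_m+1-5\tau$. Let $Q$ be the minimizer whose mean is $v_{m+1}$, and let $Q'$ be arbitrary. Abbreviate $\ell=\ell_{m+1}$, $\mu_l=\mu_l^Q$, $\mu'_l=\mu_l^{Q'}$ and $d_l=\|\sqrt{\mu_l}-\sqrt{\mu_l'}\|_2$.

Let $\bar\mu_l=(\mu_l+\mu'_l)/2$. The inequality $\mathrm{KL}(\mu\|\mu')\ge\|\sqrt\mu-\sqrt{\mu'}\|_2^2$ and the triangle inequality give
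$$H(\bar\mu_l)-\frac{H(\mu_l)+H(\mu_l')}2=\frac{\mathrm{KL}(\mu_l\|\bar\mu_l)+\mathrm{KL}(\mu_l'\|\bar\mu_l)}2\ge\frac{d_l^2}4.$$
Since $\Psi_m(Q)\le\Psi_m((Q+Q')/2)$, it follows that
$$\Psi_m(Q')\ge\Psi_m(Q)+2\sum_la_ld_l^2.\tag{7}$$

We now use the sketches to test the size of $\ell(v)$. Call a $\nu_l$-sketch $Y$ of $v$ *bad* if $|\ell(Y)-\ell(v)|\ge(a_l-a_{l-1})/2$. This requires $|z_{m+1}\cdot(Y-v)|\ge\beta\tau a_l/4$, which has probability at most $1/16$ by Lemma 2 and Chebyshev's inequality. Therefore at least half of the $l+1$ sketches are bad with probability at most $2^{l+1}16^{-(l+1)/2}=2^{-l-1}$.

Let $E_l$ be the event that more than half of the sketches satisfy $\ell(Y)>(a_l+a_{l-1})/2$. Then
$$Q(\ell\ge a_l)\le\mu_l(E_l)+2^{-l-1},\qquad \mu_l'(E_l)\le Q'(\ell\ge a_{l-1})+2^{-l-1}.$$
Moreover, $\mu_l(E_l)\le(\sqrt{\mu'_l(E_l)}+d_l)^2\le(1+\tau)\mu'_l(E_l)+2d_l^2/\tau$. Together these give
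$$Q(\ell\ge a_l)\le(1+\tau)\,Q'(\ell\ge a_{l-1})+3\cdot2^{-l-1}+2d_l^2/\tau.\tag{8}$$

On $\mathcal W_R$ we have $\ell\le2\sqrt K<a_{\Lambda+1}$. As $a_{l+1}-a_l=\tau a_l$, telescoping yields the pointwise inequalities
$$\ell\le\tau+\sum_{l=0}^\Lambda\tau a_l\mathbf 1[\ell\ge a_l],\qquad \sum_{l=0}^\Lambda\tau a_l\mathbf 1[\ell\ge a_{l-1}]\le(1+\tau)^2\ell .$$
Also $3\sum_l\tau a_l2^{-l-1}\le3\tau^2/(1-\tau)\le\tau$. By convexity, $\mathbb E_Q\ell\ge\ell(v_{m+1})\ge1$. Multiplying (8) by $\tau a_l$ and summing therefore gives
$$1\le2\tau+(1+\tau)^3\,\mathbb E_{Q'}\ell+2\sum_la_ld_l^2.$$
With (7), we conclude that
$$\Psi_{m+1}(Q')-\Psi_m(Q)\ge\mathbb E_{Q'}\ell+2\sum_la_ld_l^2\ge\frac{1-2\tau}{(1+\tau)^3}\ge1-5\tau.$$

It remains to bound the initial and final values. The point mass at $u$ shows that $\min\Psi_m\le L_m(u)$. For $0\le l\le\Lambda$ we have $K(1+\tau)^{-2l}\le\nu_l\lesssim K(1+\tau)^{-2l}$. Hence $\ln(e+n/\nu_l)\le\ln(e+n/K)+2l$, and
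$$-\min\Psi_0\le4\sum_{l=0}^\Lambda a_l(l+1)\ln|\mathcal Y_{\nu_l}|\lesssim K\ln(e+n/K)\sum_{l\ge0}\frac{(l+1)^2}{(1+\tau)^l}\lesssim M.\qquad∎$$

### 3.2 The algorithm and its correction bound

CENTER$_p$ alternates between the two procedures in Figure 1. FINE approximates the maximal margin. COARSE secures the hinge loss bound. Each procedure sees only the trials in which it is active, and its corrections are the rounds of the game in Section 3.1. The constants $C_0$ and $B$ depend only on $\eta$ and are fixed in the proof.

> **Procedure FINE.** Put $\beta=\alpha/3$, $R_j=(1+\beta)^j$ and $s_j=1/R_j$. Let $j_0$ be the least $j\ge0$ with $s_j\le\gamma_0$.
>
> Let $P$ be the set of all $v$ with $v\cdot z\ge1$ for every example $z$ on which FINE has made a correction. If $P$ is empty, use $w=0$ and correct on every trial.
>
> Otherwise let $\rho=\min_{v\in P}\|v\|_q$. The current *phase* is the least $j\ge0$ with $\rho\le R_j$. Use $w=v/R_{j+1}$, and correct if $v\cdot z_t\le1-\beta$, where $v$ is chosen as follows.
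>
> - (a) If $j<j_0$ and $\alpha p\le\ln(e+n\alpha^2s_j^2)$, take the point of least $q$-norm in $P$.
> - (b) In the other phases $j<j_0$, use the entropy strategy with parameters $(R_j,\beta)$, started afresh in each phase.
> - (c) If $j\ge j_0$, use the centroid strategy with parameters $(R_j,\beta)$, retaining the losses of all earlier corrections of type (c).
>
> **Procedure COARSE$(\theta)$,** for $\theta\le\tau/2$. Take $R=\tau/(2\theta)$ and $\beta=1-\tau$. Obtain $v$ from the strategy with the smallest $M$ in Lemma 3. Use $w=v/(2R)$, and correct if $v\cdot z_t\le\tau$, that is, if $w\cdot z_t\le\theta$.
>
> **Algorithm CENTER$_p(\alpha,\eta)$.** For stages $i=0,1,2,\dots$:
>
> 1. Resume FINE until it has made $2^i$ further corrections.
> 2. Let $\theta_i\in(0,2)$ solve $C_0N(\theta_i)=2^i$. If $\theta_i\le\tau/2$, run a fresh copy of COARSE$(\theta_i)$ until it has made $B2^i$ corrections.

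*Figure 1: The algorithm CENTER$_p$.*

The number $\theta_i$ exists because $N$ decreases continuously from $\infty$ to $0$ on $(0,2]$.

**Theorem 4.** *Let $n\ge1$, $2\le p\le\infty$ and $\alpha,\eta\in(0,1]$. The algorithm CENTER$_p(\alpha,\eta)$ is $\alpha$-faithful. There is a constant $C_\eta$, depending only on $\eta$, such that its set $\mathcal M$ of corrections on any sequence satisfies both of the following.*

1. *If $\gamma^*>0$, then $|\mathcal M|\le C_\eta N(\gamma^*)$. This also bounds the number of trials with $w_t\cdot z_t\le(1-\alpha)\gamma^*$.*
2. *For every $u\in\mathcal W$ and every $\gamma\in(0,1]$,*
$$|\mathcal M|\le\frac{1+\eta}{\gamma}\sum_{t\in\mathcal M}D_\gamma(u;z_t)+C_\eta N(\gamma).$$

**Proof.** We analyze the two procedures separately and then combine them.

*FINE on separable data.* We claim that FINE makes at most $C_0N(\gamma^*)$ corrections on a sequence with $\gamma^*>0$, for a suitable $C_0\ge1$. Let $J$ be its final phase. Since $\rho\le1/\gamma^*$ throughout, we have $s_{J-1}\ge\gamma^*$. For $0\le j\le J$, the intervals $[s_{j-1},s_{j-2}]$ lie in $[\gamma^*,2]$ and have disjoint interiors. By Lemma 1(a), $g\ge g(s_j)/4$ on the $j$-th interval. As $\ln(1+\beta)\asymp\alpha$, this gives
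$$\sum_{j=0}^Jg(s_j)\lesssim N(\gamma^*).\tag{9}$$

Under rule (a), a correction replaces the least-norm point $v$ by a point $v'$ of the old set $P$ with $\|v'-v\|_q\ge(v'-v)\cdot z_t\ge\beta$. By (F1), $\rho^2$ grows by at least $\beta^2/(p-1)$. During a phase $j\ge1$, the value $\rho^2$ stays in an interval of length at most $2\beta R_j^2$. During phase $0$ it is $0$ or $1$. So the phase has at most $2+2pR_j^2/\beta\lesssim\alpha p/(\alpha s_j)^2$ corrections.

Under rule (b), some $u\in\mathcal W_{R_j}$ has zero loss on all corrections of the phase except possibly the last. By Lemma 3, the phase has $\lesssim\ln(e+n\alpha^2s_j^2)/(\alpha s_j)^2$ corrections.

The algorithm selects the smaller of these two expressions. For $j<j_0$ we have $\alpha^2s_j^2g(s_j)\ge\kappa\ln2$, and hence
$$\min\{\alpha p,\ln(e+n\alpha^2s_j^2)\}\le\kappa+\alpha^2s_j^2g(s_j)\le3\alpha^2s_j^2g(s_j).$$
By (9), rules (a) and (b) account for $\lesssim N(\gamma^*)$ corrections in total.

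Now suppose $J\ge j_0$. Let the corrections of type (c) occur in phases $i_1\le\dots\le i_m$, and put $i_{m+1}=J$. With $L_k$ and $Z_k$ defined from these corrections, set $\Phi_k=Z_{k-1}(R_{i_k+1})$. We claim that
$$\Phi_{k+1}\le e^{-\tau(1-55\tau)}\,4^{n(i_{k+1}-i_k)}\,\Phi_k.\tag{10}$$
If the phase does not change, this is (4). Suppose it changes from $i$ to $i+d$, with $d\ge1$. There is $u\in\mathcal W_{R_i}$ with $L_{k-1}(u)=0$. Put
$$\lambda=\frac{R_{i+d+1}-R_i}{R_{i+1}-R_i}=\sum_{l=0}^d(1+\beta)^l\le3^d.$$
The map $v\mapsto u+(v-u)/\lambda$ sends $\mathcal W_{R_{i+d+1}}$ into $\mathcal W_{R_{i+1}}$, and by convexity it does not increase $L_{k-1}$. Thus $\Phi_{k+1}\le Z_{k-1}(R_{i+d+1})\le3^{dn}\Phi_k$. This implies (10), since $3/4\le e^{-\tau}$.

Because $\gamma_0\ge n^{-1/2}$, we have $R_{j_0}\le2\sqrt n$, and so $\min\{R_J,\sqrt n\}\ge R_{j_0}/2$. Inequalities (5) and (6) now give
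$$\Phi_{m+1}\ge(\tau\beta R_{j_0}n^{-1/q})^ne^{-\tau^2m},\qquad \Phi_1\le4^{n(i_1-j_0)}(4eR_{j_0}n^{-1/q})^n.$$
Iterating (10), we obtain
$$\tau(1-56\tau)\,m\le n(J-j_0)\ln4+n\ln\frac{4e}{\tau\beta}.$$
The first term is $\lesssim N(\gamma^*)$ by (9), because $g(s_j)\ge n\ln2$ for $j\ge j_0$. The second is $\lesssim n/\alpha$. This is also $\lesssim N(\gamma^*)$ by Lemma 1, because $\gamma^*\le s_{J-1}\le2\gamma_0$. The claim is proved, and $C_0$ is now fixed.

*Faithfulness.* Both procedures correct every mistake, so assume $\gamma_t^*>0$. If FINE is active in trial $t$, then $R_{j+1}\le(1+\beta)^2/\gamma_t^*$. Its threshold on $w_t\cdot z_t$ is therefore
$$\frac{1-\beta}{R_{j+1}}\ge(1-\beta)^3\gamma_t^*\ge(1-\alpha)\gamma_t^*.$$
If COARSE$(\theta_i)$ is active, then FINE has made at least $2^i$ corrections on a subsequence of margin at least $\gamma_t^*$. Hence $C_0N(\theta_i)=2^i\le C_0N(\gamma_t^*)$, which gives $\theta_i\ge\gamma_t^*$.

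*COARSE on arbitrary data.* The quantity $M$ chosen by COARSE$(\theta)$ is $\lesssim N(\theta)$. To see this, note that $K\le\theta^{-2}$ and that $K\ln(e+n/K)$ increases with $K$. If $n\theta^2\ge1$, then
$$M\lesssim\theta^{-2}\min\{p,\ln(1+n\theta^2)\}\le g(\theta)\le3N(\theta),$$
where we used $\ln(1+\alpha^2x)\ge\alpha^2\ln(1+x)$. If $n\theta^2<1$, then $M\lesssim n\ln(2/(\theta\sqrt n))\lesssim N(\theta)$, because $g\ge(n\ln2)/4$ on $(0,2/\sqrt n]$.

Fix $u\in\mathcal W$ and $\gamma\in(0,1]$. If $\theta_i\le\tau\gamma/2$, then $u/\gamma$ lies in the ball $\mathcal W_R$ used by COARSE$(\theta_i)$, and its loss on $z$ is $D_\gamma(u;z)/((1-\tau)\gamma)$. Let $m_i$ be the number of corrections of this copy, and let $D_i$ be the deviation of $u$ on them. Lemma 3 gives
$$(1-57\tau)\,m_i\le D_i/\gamma+C_12^i,\tag{11}$$
with $C_1$ depending only on $\eta$. Set $B=\lceil4(1+C_1)/\tau\rceil$.

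*Summing over stages.* Let $i^*$ be the least $i\ge0$ with $\theta_i\le\tau\gamma/2$. By Lemma 1(c),
$$2^{i^*}\le\max\{1,2C_0N(\tau\gamma/2)\}\lesssim N(\gamma).$$
Let $I$ be the last stage begun. If $I\le i^*$, then $|\mathcal M|\le(1+B)2^{i^*+1}\lesssim N(\gamma)$.

Otherwise stage $I-1$ included a complete run of COARSE, so $|\mathcal M|\ge B2^{I-1}$. The stages before $i^*$ contain at most $(1+B)2^{i^*}$ corrections, and FINE makes at most $2^{I+1}$ altogether. Summing (11) over $i^*\le i\le I$ yields
$$(1-57\tau)|\mathcal M|\le\frac1\gamma\sum_{t\in\mathcal M}D_\gamma(u;z_t)+(1+B)2^{i^*}+(1+C_1)2^{I+1}.$$
The last term is at most $\tau|\mathcal M|$ by the choice of $B$. Since $1-58\tau\ge1-\eta/2\ge1/(1+\eta)$, part 2 follows. Part 1 is the case where $\gamma=\gamma^*$ and $u$ is a maximal margin hyperplane. ∎

**Remark 5.** The algorithm needs no knowledge of the margin, of the deviation, or of whether the data are separable. The second part of Gentile's theorem has coefficient $1$ on the deviation term, plus a square-root term, whereas ours has $1+\eta$. In exchange, our additive term has optimal order, and the same run approximates the maximal margin.

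**Remark 6.** CENTER$_p$ stores the examples on which it corrects, and the entropy strategy as defined solves a convex program of exponential size. We claim no bound on running time.

## 4. A matching lower bound

The next theorem counts the trials satisfying (2). It therefore applies even to algorithms that store every example and change their weights in every trial.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for all $n\ge3$, $2\le p\le\infty$, $0<\alpha\le1/2$ and $0<\gamma\le1/16$, and for every, possibly randomized, algorithm.*

1. *On some sequence with $\gamma^*\ge\gamma$, the expected number of trials satisfying (2) is at least $cN(\gamma)$.*
2. *For each $D\ge0$, there are a sequence and a vector $u\in\mathcal W$ with $\sum_tD_\gamma(u;z_t)\le D$ for which this expectation is at least $cN(\gamma)+\frac12\lfloor D/\gamma\rfloor$. For deterministic algorithms the factor $\frac12$ can be dropped.*

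*In particular, these are lower bounds on the number of corrections of every $\alpha$-faithful algorithm.*

We need a set of sign vectors that is shattered by weight vectors of nearly minimal norm. The following lemma is a variant of known results on cubes inside random sign polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005; see also Mendelson and Schechtman, 2004), with additional control of the second moment of the weights. Its block argument goes back to Montgomery-Smith (1990). In this section $\langle f\rangle$ denotes the average of the coordinates of $f\in\mathbb R^d$, and products inside $\langle\cdot\rangle$ are coordinatewise.

**Lemma 8.** *Let $n\ge3$, $0<\delta\le1/2$ and $\delta^2\le h_0\le\infty$. There are $d\le n-1$ and $\xi_1,\dots,\xi_r\in\{\pm1\}^d$, with*
$$r\gtrsim\delta^{-2}\min\{h_0,\ln(1+n\delta^2)\},$$
*such that for every $y\in[-\delta,\delta]^r$ some $f\in[0,\infty)^d$ satisfies $\langle f\rangle=1$, $\langle f^2\rangle\le e^{h_0}$, and $\langle f\xi_i\rangle=y_i$ for all $i$.*

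**Proof.** Take integers $b,\lambda\ge1$ with $4b\delta^2\le1$, and let $r=b\lambda$. Let $\xi$ be uniform on $\{\pm1\}^r$, and split any $a\in\mathbb R^r$ into $\lambda$ blocks of length $b$. For each block $a'$, the Paley–Zygmund inequality and symmetry show that its contribution to $a\cdot\xi$ is at least $\|a'\|_2/2\ge\|a'\|_1/(2\sqrt b)$ with probability at least $3/32>1/11$. By independence,
$$\Pr\big(a\cdot\xi\ge\|a\|_1/(2\sqrt b)\big)\ge11^{-\lambda}.$$

Apply (F3) with $\epsilon=11^{-\lambda}/2$ and adjoin the negatives of the resulting points, which preserves the approximation. Use these $d\lesssim r\,121^\lambda$ points as the columns of a matrix with rows $\xi_1,\dots,\xi_r$. Then $\langle\xi_i\rangle=0$ for all $i$.

Consider the compact convex set of vectors $(\langle f_0\xi_i\rangle)_i$ with $0\le f_0\le2\cdot11^\lambda$ and $\langle f_0\rangle=1$. Taking for $f_0$ the normalized indicator of the halfspace above shows that its support function is at least $\|a\|_1/(2\sqrt b)$. So it contains the cube $[-\frac1{2\sqrt b},\frac1{2\sqrt b}]^r$.

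Given $y$, put $\omega=2\delta\sqrt b\le1$, choose $f_0$ representing $y/\omega$, and let $f=1+\omega(f_0-1)$. Then $f\ge0$, $\langle f\rangle=1$, $\langle f\xi_i\rangle=y_i$, and $\langle f^2\rangle\le1+8b\delta^211^\lambda$. Thus, for an absolute constant $A\ge2$,
$$d\le bA^\lambda,\qquad\langle f^2\rangle\le1+\delta^2bA^\lambda.$$

Let $h=\min\{h_0,\ln(1+(n-1)\delta^2)\}$ and $X=(e^h-1)/\delta^2$, so that $h/\delta^2\le X\le n-1$. The requirements on $d$ and $f$ hold whenever $bA^\lambda\le X$, and it suffices to achieve $r\gtrsim h/\delta^2$. Put $b_0=\lfloor1/(4\delta^2)\rfloor\ge1/(8\delta^2)$.

- If $X\ge Ab_0$, take $b=b_0$ and $\lambda=\lfloor\log_A(X/b_0)\rfloor$. Then $h=\ln(1+X\delta^2)\le2\lambda\ln A$, so $r\gtrsim h/\delta^2$.
- If $A\le X<Ab_0$, take $\lambda=1$ and $b=\lfloor X/A\rfloor\gtrsim h/\delta^2$.
- If $X<A$, then $r=1$ is enough. Use instead $d=2$, $\xi_1=(1,-1)$ and $f=1+y_1\xi_1$, for which $\langle f^2\rangle\le1+\delta^2\le e^{h_0}$. ∎

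**Proof of Theorem 7.** 1. Let $s=\min\{1/8,\max\{2\gamma,\gamma_0\}\}$, so that $2\gamma\le s\le1/8$. Apply Lemma 8 with $\delta=8\alpha s\le\alpha$ and $h_0=\alpha p/2$. This gives $r\gtrsim g(s)$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$, and let $\mathbf 1$ be its all-ones vector. Set
$$J=1+\Big\lfloor\frac{\ln(s/\gamma)}{\ln(1+8\alpha)}\Big\rfloor,\qquad\theta_j=\gamma(1+8\alpha)^{J-j}\in[\gamma,s]\quad(1\le j\le J).$$

The sequence consists of $J$ blocks, all using the same vectors $\xi_i$. Block $j$ contains the examples
$$z_{ji}=d^{-1/p}\big(\theta_j\mathbf 1+\tfrac12\sigma_{ji}\xi_i\big)+\sigma'_{ji}c_{ji}e_n,\qquad i=1,\dots,r.$$
Here all $\sigma_{ji}$ and $\sigma'_{ji}$ are independent uniform signs. The first summand has $p$-norm less than $1$, and $c_{ji}\ge0$ is chosen so that $\|z_{ji}\|_p=1$.

Let $f_j$ be given by Lemma 8 for $y_i=8\alpha\theta_j\sigma_{ji}$. For $p<\infty$, interpolation between the first and second moments gives
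$$\langle f_j^q\rangle^{1/q}\le\langle f_j\rangle^{1-2/p}\langle f_j^2\rangle^{1/p}\le e^{\alpha/2}\le1+\alpha.$$
For $p=\infty$ the left side equals $1$. Hence $u_j=d^{-1/q}f_j/(1+\alpha)$ belongs to $\mathcal W$.

On block $j$ we have $(1+\alpha)\,u_j\cdot z=(1+4\alpha)\theta_j$. On every earlier block we have $(1+\alpha)\,u_j\cdot z\ge(1+8\alpha)\theta_j-4\alpha\theta_j$, which is the same value. Since $(1+4\alpha)(1-\alpha)\ge1+\alpha$ for $\alpha\le1/2$, every trial $t$ of block $j$ has $(1-\alpha)\gamma_t^*\ge\theta_j$. Moreover, $u_J$ has margin at least $\gamma$ on the whole sequence.

The vector $w_t$ is independent of the two signs used in trial $t$. With probability at least $1/4$, both $\sigma_{ji}\,w_t\cdot\xi_i\le0$ and $\sigma'_{ji}\,w_t\cdot e_n\le0$. In that case $w_t\cdot z_{ji}\le\theta_j$, so (2) holds. The expected number of such trials is at least
$$\frac{rJ}4\gtrsim\frac{g(s)}\alpha\ln\frac s\gamma,$$
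and some fixed choice of signs achieves this.

It remains to compare this with $N(\gamma)$. If $\gamma_0\le2\gamma$, then $s=2\gamma$, and Lemma 1 gives $N(\gamma)\le12N(s)\le36g(s)/\alpha$. Otherwise $s=\min\{1/8,\gamma_0\}$, so $g(s)\ge n\ln2$, and (3) gives $N(\gamma)\lesssim\frac n\alpha\ln(16s/\gamma)\lesssim\frac n\alpha\ln(s/\gamma)$. This proves part 1.

2. Append $\lfloor D/\gamma\rfloor$ examples $\pm e_n$ with independent uniform signs. The vector $u_J$ has deviation exactly $\gamma$ on each, and each is a mistake with probability at least $1/2$. Against a deterministic algorithm, choose each sign so that a mistake occurs. ∎

**Remark 9.** For deterministic algorithms the conclusion does not depend on how corrections are declared. Suppose only that, on every infinite separable sequence, the algorithm has finitely many trials with margin at most $(1-\alpha)\gamma^*$. Choose the signs above against its current weight vector, and repeat each example until that vector changes. The algorithm must then change its weights $\Omega(N(\gamma))$ times.

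## 5. Conclusions and open problems

In the range of Theorem 7, the optimal number of corrections for maintaining a fraction $1-\alpha$ of the maximal $p$-norm margin is $\Theta(N(\gamma))$. With total deviation $D$ it is $\Theta(N(\gamma)+D/\gamma)$. One algorithm attains these bounds for all $\gamma$ and $D$ at once. Three questions remain.

1. Can the bound of the entropy strategy be attained in polynomial time?
2. Can a faithful algorithm guarantee $D/\gamma+O\big(\sqrt{N(\gamma)D/\gamma}+N(\gamma)\big)$ corrections, removing the parameter $\eta$?
3. Which geometric quantity replaces $g$ for an arbitrary norm?
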